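# The Price of the dSTAR Filter: Tight High-Dimensional Convergence Bounds under Exact Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

dSTAR defends fastest-$k$ distributed SGD with two tests against a validation gradient: a distance test with threshold $S$ and an inner product test with threshold $D$. We determine how fast an optimizer can converge behind this filter when Byzantine workers fill the $k$ slots. We assume that the validation gradient is exact, that the optimizer sees it only through its norm and the test scores, and that the dimension is unrestricted.

For smooth strongly convex losses with condition number $\kappa$ above an absolute constant, reaching a sufficiently small gradient norm $\varepsilon$ takes $\Theta(\kappa S/(D^2\varepsilon))$ rounds. The lower bound holds for every randomized optimizer, and gradient descent attains it. Both linear convergence and acceleration are therefore lost. No quadratic loss can show this, because the deterministic complexity on quadratics is $\Theta(\sqrt\kappa\,S/(D^2\varepsilon))$. For $L$-smooth losses with initial gap $\Delta$ and small $\varepsilon$, the complexity is $\Theta(L\Delta S/(D^2\varepsilon^3))$, with or without convexity.

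## 1 Introduction

A parameter server that waits for only $k$ workers avoids stragglers, but it lets Byzantine workers answer first. dSTAR, proposed by Yan, Chaudhari and Kleinrock [1], responds by checking every incoming vector $g$ against a validation gradient $g_v$. It accepts $g$ if

$$\frac{\|g-g_v\|^2}{\|g_v\|}\le S\qquad\text{and}\qquad\frac{\langle g,g_v\rangle}{\|g_v\|^2}\ge D. \tag{1}$$

The thresholds are the scores of the coordinate-wise median in one warm-up round. In later rounds, the first $k$ accepted vectors are averaged and handed to the optimizer.

A linear convergence rate is announced in [1]. However, the convergence theorem there bounds $\mathbb E[F(\theta^*)-F(\theta^0)]$, which does not involve the final iterate. The analysis also concerns plain gradient steps, while the experiments use Adam. This leaves open what rate the filter permits, and whether a better optimizer can improve it.

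We answer both questions when the validation gradient is exact. For $D>0$, every accepted vector then gives a descent direction, so the adversary cannot impose an error floor. But the first test allows errors of size $\sqrt{S\|g_v\|}$, and near a minimizer an accepted vector can be almost orthogonal to the gradient. We construct a strongly convex loss on which Byzantine workers use this freedom to disclose only one useful direction per round. In high dimension, the best worst-case gradient norm after a large number $T$ of rounds is of order $\kappa S/(D^2T)$.

## 2 Related work

We study (1) as a member of a family of filters.

**Definition 2.1 (Acceptance region).** Fix $S>0$, $0<D\le1$ and $0<p<2$. For a validation gradient $u$, let

$$\mathcal A(u)=\{g:\ \|g-u\|^2\le S\|u\|^p,\quad \langle g,u\rangle\ge D\|u\|^2\}.$$

The dSTAR filter is the case $p=1$.

Three lines of work are close to ours.

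a) *Byzantine learning.* Zeno++ [2] also filters gradients with server data. Liu et al. [3] give minimax statistical rates for combining trusted and untrusted gradients. Ruan et al. [4] prove tight error floors for SGD with robust aggregation, and Gaucher et al. [5] obtain acceleration by treating the aggregate as an inexact gradient. Our model has no error floor, and we bound the number of rounds.

b) *Inexact descent directions.* Convergence under an inner product condition and a growth bound is classical [6, 7], and our analysis of gradient descent follows that tradition. Under relative error $\|g-u\|\le\delta\|u\|$ with $\delta<1$, convergence on smooth strongly convex losses remains linear, and acceleration survives for small $\delta$ [8, 9]. The closest lower bound we know is due to Vasin and Gasnikov [10]. Using quadratics, they show that linear-span methods lose the accelerated rate when $\delta\ln\kappa\to\infty$. For the filters above, we obtain the full factor $\kappa$, match it from above, and allow arbitrary randomized methods.

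c) *Oracle lower bounds.* Chains and resisting oracles come from [11, 12], and random rotations from [13, 14]. We use both techniques. The new ingredient is a convex chain with long-range links.

## 3 Contributions

Under the assumptions of Section 4, our contributions are: 1) a lower bound for all randomized optimizers, valid even after an exact warm-up gradient; 2) a step size with which gradient descent matches it; 3) the deterministic complexity on quadratics, which is smaller by a factor of order $\sqrt\kappa$. Table 1 summarizes the case $p=1$.

**Table 1.** Rounds needed to reach $\|\nabla F\|\le\varepsilon$, for sufficiently small $\varepsilon$, unrestricted dimension, and $\kappa$ above an absolute constant. The lower bound in the first row is for deterministic optimizers.

| $L$-smooth loss | Exact gradients [12, 14, 15] | Behind the dSTAR filter |
|---|---|---|
| Strongly convex quadratic | $O(\sqrt\kappa\log(1/\varepsilon))$ | $\Theta(\sqrt\kappa\,S/(D^2\varepsilon))$ |
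| Strongly convex | $O(\sqrt\kappa\log(1/\varepsilon))$ | $\Theta(\kappa S/(D^2\varepsilon))$ |
| Convex | $\tilde O(\sqrt{L\Delta}/\varepsilon)$ | $\Theta(L\Delta S/(D^2\varepsilon^3))$ |
| Nonconvex | $O(L\Delta/\varepsilon^2)$ | $\Theta(L\Delta S/(D^2\varepsilon^3))$ |

## 4 Assumptions

**A1 (Smooth loss).** The loss $F:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, and $F(0)-\inf F\le\Delta$. Where stated, $F$ is also $\mu$-strongly convex, and $\kappa=L/\mu$. The case $\mu=0$ means convexity, with $\kappa=\infty$.

**A2 (Exact validation and Byzantine replies).** In each round the optimizer broadcasts an iterate $\theta$. An adversary who knows $F$ returns any $g\in\mathcal A(\nabla F(\theta))$.

**A3 (Information).** The optimizer knows $L,\mu,\Delta,S,D,p$. In each round it observes $g$, $F(\theta)$, $\|\nabla F(\theta)\|$ and both test scores. Its memory, computation and randomness are unrestricted. It does not receive the validation gradient as a vector.

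Assumption A2 describes dSTAR with $f\ge k$ Byzantine workers. The region $\mathcal A(u)$ is convex, so it contains every average of accepted vectors. Conversely, $k$ fast Byzantine workers can produce any of its points. Section 6 treats $f<k$.

An iterate is *$\varepsilon$-stationary* if $\|\nabla F(\theta)\|\le\varepsilon$. We count the final output as an iterate. Throughout,

$$\Gamma=S\varepsilon^{p-2},\qquad K=\min\{\kappa,\ L\Delta/\varepsilon^2\},\qquad a=100D\varepsilon/\sqrt\Gamma .$$

For dSTAR, $\Gamma=S/\varepsilon$.

## 5 Attack and algorithms

### 5.1 Byzantine attack

The adversary splits the gradient into a visible part $v$ and a hidden part $w$. It discards $w$ and stretches $v$ until the inner product test is met.

**Lemma 5.1.** (Proof in the appendix) Let $u=v+w$ with $v\perp w$ and $v\ne0$, and set

$$g=\max\{1,\ D\|u\|^2/\|v\|^2\}\,v. \tag{2}$$

Then $\langle g,u\rangle\ge D\|u\|^2$ and

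$$\|g-u\|^2\le\|w\|^2\left(1+D^2\|w\|^2/\|v\|^2\right). \tag{3}$$

In particular, $g\in\mathcal A(u)$ if $\Gamma\ge128$, $\|v\|\ge a$ and $\|w\|\le8\varepsilon$.

We therefore want a loss on which one new coordinate always supplies a large enough visible part. Let $P_t$ be the projection onto the first $t$ coordinates.

**Definition 5.2.** A function $\Phi:\mathbb R^N\to\mathbb R$ *resists for $T<N$ steps* if, for all $1\le t\le T$ and all $z=P_tz$,

$$\|P_{t+1}\nabla\Phi(z)\|\ge2a,\qquad\|(I-P_{t+1})\nabla\Phi(z)\|\le7\varepsilon,\qquad\|\nabla\Phi(z)\|\ge2\varepsilon .$$

Suppose that $\Phi$ is $L$-smooth and $\mu'$-strongly convex with $\mu'>0$. For a $d\times N$ matrix $U$ with orthonormal columns $U_1,\dots,U_N$, define

$$H(z)=\Phi(z)-\tfrac{\mu'}2\|z\|^2,\qquad F_U(\theta)=H(U^\top\theta)+\tfrac{\mu'}2\|\theta\|^2 .$$

Then $F_U$ is $L$-smooth and $\mu'$-strongly convex, and has the same initial gap as $\Phi$.

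**Lemma 5.3.** (Proof in the appendix) Let $\Gamma\ge128$, and let $\Phi$ as above resist for $T$ steps. The following statements hold even if the optimizer is told $U_1$.

(a) For every deterministic optimizer, there are a matrix $U$ with $d=N+T$ and an adversary such that none of the first $T$ iterates is $\varepsilon$-stationary for $F_U$.

(b) If $(I-P_1)\nabla H$ is bounded, the same conclusion holds for every randomized optimizer, with probability at least $0.99$, when $d$ is sufficiently large.

### 5.2 Lower bound analysis

Our chain links each coordinate to a weighted sum of later ones. The weights must meet two competing requirements, which the next lemma expresses through sequences $r_i$ and $\tau_i$. A small $\sum r_i^2$ keeps the visible part large, and a small $\sum\tau_i^2$ keeps the hidden part small.

**Lemma 5.4.** (Proof in the appendix) Let $Q\ge2$ and $\ell=2(1+\ln Q)$. There are weights $\pi_1,\pi_2,\ldots\ge0$ such that $\chi(\omega)=1-\sum_{i\ge1}\pi_i\omega^i$ has the following properties.

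1. $\chi(1)=Q^{-1/2}$, and $|\chi|^2\le2$ on the unit circle.
2. $1/\chi(\omega)=\sum_{i\ge0}r_i\omega^i$, where $r_i\ge0$, $\sum r_i=\sqrt Q$ and $\sum r_i^2\le2$.
3. The tails $\tau_i=\sum_{j>i}\pi_j$ satisfy $\sum_{i\ge0}\tau_i^2\le\ell^2$.

Define an $n\times n$ matrix $B$ by $(Bx)_j=x_j-\sum_{i=1}^{n-j}\pi_ix_{j+i}$. Let $\varphi(0)=0$ and $\varphi'(t)=\min\{1,\max\{0,t\}\}$. Before scaling, the hard loss on $\mathbb R\times\mathbb R^n$ is

$$\Phi_0(\zeta,x)=\tfrac12(\zeta-3\sqrt n)^2+\sum_{j=1}^n\varphi\Big(\frac{\zeta}{\sqrt n}-(Bx)_j\Big)+\frac\nu2\|x\|^2,\qquad\nu=\frac1{8Q}. \tag{4}$$

The coordinate $\zeta$ switches the chain on. At the origin, the gradient points along $\zeta$ alone.

**Lemma 5.5.** (Proof in the appendix) Suppose that $h:=\sqrt{n/Q}\ge4\ell$. Let $\zeta$ be arbitrary, and let $x=P_sx$ with $0\le s\le n/2-1$. Split $\nabla\Phi_0(\zeta,x)$ into its part $v$ on the coordinates $\zeta,x_1,\dots,x_{s+1}$ and the remainder $w$. Then

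$$\|v\|\ge\tfrac16,\qquad\|w\|\le\tfrac54h,\qquad\|\nabla\Phi_0(\zeta,x)\|\ge0.45\,h .$$

These lemmas give the main result.

**Theorem 5.6.** (Proof in the appendix) There are absolute constants $c,C>0$ with the following property. Let $\mu\ge0$, $K\ge C$ and $\Gamma\ge C\ln^2K$. Under A2 and A3, for every randomized optimizer there are a dimension $d$, a $\mu$-strongly convex loss satisfying A1, and an adversary such that, with probability at least $0.99$, none of the first

$$c\,\frac{K\,\Gamma}{D^2}$$

iterates is $\varepsilon$-stationary. This holds even if the optimizer is given $\nabla F(0)$. For deterministic optimizers, $d=O(K\Gamma/D^2)$ suffices.

**Remark 5.7.** The condition on $\Gamma$ holds for all sufficiently small $\varepsilon$. The information disclosed in the proof determines $F$ on the span of all past iterates and replies. The bound therefore also holds when exact line searches or subspace searches within that span are free.

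### 5.3 Convergence analysis

We may assume $\varepsilon^2<2L\Delta$, since otherwise the origin is $\varepsilon$-stationary. Put

$$J=\Big\lceil\log_2\frac{\sqrt{2L\Delta}}{\varepsilon}\Big\rceil,\qquad\Sigma=\frac1{D^2}\Big(J+\frac{\Gamma}{1-2^{p-2}}\Big).$$

For fixed $p$ and sufficiently small $\varepsilon$, we have $\Sigma=O(\Gamma/D^2)$.

**Theorem 5.8.** (Proof in the appendix) Under A1 to A3, start at the origin and repeat

$$\theta\leftarrow\theta-\frac{D\|\nabla F(\theta)\|^2}{L\|g\|^2}\,g. \tag{5}$$

An $\varepsilon$-stationary iterate is reached within $4L\Delta(1+\Gamma)/(D^2\varepsilon^2)$ steps. If $F$ is $\mu$-strongly convex with $\mu>0$, it is also reached within $10\kappa\Sigma$ steps.

Theorems 5.6 and 5.8 give the last three rows of Table 1. Quadratics are easier because a distant iterate forces the adversary to return an accurate Hessian-vector product.

**Theorem 5.9.** (Proof in the appendix) Under A1 to A3, restrict $F$ to $\mu$-strongly convex quadratics with $\mu>0$.

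(a) A deterministic optimizer reaches an $\varepsilon$-stationary iterate in $O(\sqrt\kappa\,\Sigma)$ rounds.

(b) If $\varepsilon^2\le\mu\Delta$, and $\kappa$ and $\Gamma$ exceed an absolute constant, every deterministic optimizer needs $\Omega(\sqrt\kappa\,\Gamma/D^2)$ rounds on some such loss, in some dimension.

## 6 Results for dSTAR

In this section $p=1$, and validation remains exact.

**The warm-up can produce every $S$, with $D=1$.** Choose $\xi\perp\nabla F(0)$ with $\|\xi\|^2=S\|\nabla F(0)\|$, by a fixed rule depending only on $\nabla F(0)$. In the warm-up, let an odd number of workers each report $\nabla F(0)\pm\xi$ with independent fair signs. These reports are unbiased. Their coordinate-wise median is the majority vector, whose scores are exactly $S$ and $1$. This round can be simulated from $\nabla F(0)$, so Theorem 5.6 covers dSTAR with its own calibration.

**One Byzantine worker suffices against the average.** Let $1\le f\le k$ and $\rho=f/k$. Suppose that honest workers return $u=\nabla F(\theta)$ exactly, and that the vector $g$ in A3 is the average of the $k$ accepted reports. The achievable averages form the set $u+\rho(\mathcal A(u)-u)$. This is the acceptance region with thresholds $\rho^2S$ and $1-\rho(1-D)$, so all our theorems apply with those thresholds. For $\kappa\ge C$ and small $\varepsilon$, a single Byzantine worker forces $\Omega(\kappa S/(k^2\varepsilon))$ rounds.

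**The plain update is already slow in the plane.** Take $F(\theta)=\frac12\|\theta\|^2$ on $\mathbb R^2$, and write $r_t=\|\theta^t\|>0$. The reply $g=\theta^t+e$, with $e\perp\theta^t$ and $\|e\|^2=Sr_t$, is accepted. For every step size $\eta$, the update $\theta^{t+1}=\theta^t-\eta g$ gives

$$r_{t+1}^2=(1-\eta)^2r_t^2+\eta^2Sr_t\ge\frac{r_t^2}{1+r_t/S}.$$

Thus $1/r_{t+1}\le1/r_t+1/(2S)$, and $r_T\ge(1/r_0+T/(2S))^{-1}$ for every step size rule.

## 7 Discussion and conclusion

With exact validation, in high dimension and at high accuracy, no optimizer improves on (5) by more than a constant factor on the last three classes of Table 1. A faster rate requires a different filter or more information.

One remedy is to divide by $\|g_v\|^2$ in the first test of (1). This sets $p=2$, and inequality (7) below then gives linear convergence on strongly convex losses. The cost is that noisy honest gradients are rejected sooner near a minimizer.

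Our results do not cover noisy validation gradients, or servers that use the validation gradient as an update direction. We also leave open the optimal rate in fixed dimension, the range $\Gamma\ll\ln^2K$, and the randomized complexity on quadratics.

## References

[1] J. Yan, P. Chaudhari, L. Kleinrock. dSTAR: Straggler tolerant and Byzantine resilient distributed SGD. arXiv:2412.07151, 2024.

[2] C. Xie, S. Koyejo, I. Gupta. Zeno++: Robust fully asynchronous SGD. ICML, 2020.

[3] W. Liu, T. Huang, P. Zhang, Z. Ke, M. Min, P. Zhao. High dimensional distributed gradient descent with arbitrary number of Byzantine attackers. arXiv:2307.13352.

[4] B. Ruan, X. Wang, Y.-F. Liu. Byzantine-robust distributed SGD: A unified analysis and tight error bounds. arXiv:2604.10179, 2026.

[5] R. Gaucher, A. Dieuleveut, H. Hendrikx. From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329, 2026.

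[6] B. Polyak, Ya. Tsypkin. Pseudogradient adaptation and training algorithms. Automation and Remote Control, 1973.

[7] D. Bertsekas, J. Tsitsiklis. Gradient convergence in gradient methods with errors. SIAM Journal on Optimization, 2000.

[8] O. Gannot. A frequency-domain analysis of inexact gradient methods. Mathematical Programming, 2022.

[9] A. Vasin et al. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628, 2025.

[10] A. Vasin, A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

[11] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

[13] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

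[14] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[15] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points II: First-order methods. Mathematical Programming, 2021.

[16] A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.

## A Appendix

### A.1 Byzantine attack

**Proof of Lemma 5.1.** Write $g=tv$. Then $\langle g,u\rangle=t\|v\|^2\ge D\|u\|^2$. Since $D\le1$, we have $0\le(t-1)\|v\|^2\le D\|w\|^2$. Substituting this in $\|g-u\|^2=(t-1)^2\|v\|^2+\|w\|^2$ proves (3).

For the last claim, $\|w\|\le\min\{\|u\|,8\varepsilon\}$ gives $\|w\|^2\le64\varepsilon^{2-p}\|u\|^p$. The bracket in (3) is at most $1+0.0064\,\Gamma\le\Gamma/64$. Hence $\|g-u\|^2\le\Gamma\varepsilon^{2-p}\|u\|^p=S\|u\|^p$. ∎

**Proof of Lemma 5.3.** Denote the iterates by $\theta_1,\theta_2,\dots$, and put

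$$z_i=U^\top\theta_i,\qquad E_i=\operatorname{span}(U_1,\dots,U_{i+1},\theta_1,\dots,\theta_i),\qquad E_0=\operatorname{span}(U_1).$$

In round $i$, the gradient is $u=U\nabla H(z_i)+\mu'\theta_i$. Let $v$ be its orthogonal projection onto $E_i$, and let $w=u-v$. We analyze the run in which the reply is always (2), with $g=0$ if $v=0$. The actual adversary sends $u$ instead whenever this reply would be rejected. The two runs agree as long as all these replies are accepted.

Give the optimizer $U_1$ initially, and give it $z_i$ and $U_{i+1}$ in round $i$. These data determine $\|u\|$, the inner products of $u$ with the spanning vectors of $E_i$, and the restriction of $F_U$ to $E_i$. They therefore determine $v$, $g$ and every observation in A3.

We have $U^\top u=\nabla\Phi(z_i)$ and $\mu'\theta_i+UP_{i+1}\nabla H(z_i)\in E_i$. Consequently,

$$\|v\|\ge\|P_{i+1}\nabla\Phi(z_i)\|,\qquad\|w\|\le\|(I-P_{i+1})\nabla H(z_i)\|,\qquad\|u\|\ge\|\nabla\Phi(z_i)\|.$$

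Both $\nabla\Phi$ and $\nabla H$ are $L$-Lipschitz, and at $P_iz_i$ they agree beyond coordinate $i$. With $\delta_i=L\|z_i-P_iz_i\|$, Definition 5.2 yields

$$\|v\|\ge2a-\delta_i,\qquad\|w\|\le7\varepsilon+\delta_i,\qquad\|u\|\ge2\varepsilon-\delta_i. \tag{6}$$

If $\delta_i<\min\{a,\varepsilon\}$, the reply is accepted by Lemma 5.1, and $\theta_i$ is not $\varepsilon$-stationary.

*(a)* Fix any unit vector $U_1$. After seeing $\theta_i$, choose $U_{i+1}$ orthogonal to all earlier columns and to $\theta_1,\dots,\theta_i$. Answer as though all later columns were orthogonal to these iterates too. After round $T$, choose the remaining columns in the same way. This is possible in dimension $N+T$. All answers are consistent with the resulting $F_U$, and every $\delta_i$ is zero.

*(b)* Let $b>0$ bound $\|(I-P_1)\nabla H\|$, so that $\|w\|\le b$ in every round. Strong convexity gives $\|u\|\ge\mu'\|\theta_i\|-\|\nabla\Phi(0)\|$. We can therefore fix $R$, independently of $d$, such that $\|\theta_i\|>R$ implies

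$$\|u\|\ge\max\{2b,\ 2\varepsilon,\ (2b^2/S)^{1/p}\}.$$

Such an iterate is not $\varepsilon$-stationary. It also has $\|v\|\ge b$, so (3) gives $\|g-u\|^2\le2b^2\le S\|u\|^p$, and the reply is accepted.

It remains to handle $\|\theta_i\|\le R$. Fix the optimizer's random seed and draw $U$ uniformly. Given the data before round $i$, the law of $U$ is invariant under orthogonal maps that fix $E_{i-1}$ pointwise. This follows by induction. The data determine $\theta_i$. Conditioning on $U^\top\theta_i$ preserves invariance under the maps that also fix $\theta_i$. Conditioning on $U_{i+1}$ then preserves invariance under those that also fix $U_{i+1}$.

Let $y_i$ be the normalized component of $\theta_i$ orthogonal to $E_{i-1}$, omitted if that component is zero. These vectors are orthonormal. Collect them, for $i\le T$, as the columns of a matrix $Y$. Since $\dim E_{i-1}\le2T$, invariance gives

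$$\mathbb E\|U^\top Y\|_F^2\le\frac{NT}{d-2T}.$$

Fix $0<\delta\le\frac12$ with $2LR\delta<\min\{a,\varepsilon\}$. For large $d$, Markov's inequality gives $\|U^\top Y\|\le\delta$ with probability at least $0.99$.

On this event, write $\theta_i=Ux+Yx'$ with $x=P_ix$. This is possible because $E_{i-1}$ is spanned by $U_1,\dots,U_i$ and the $y_j$ with $j<i$. Then

$$\|\theta_i\|^2\ge(1-\delta)(\|x\|^2+\|x'\|^2),$$

so $\|x'\|\le2R$. It follows that $\delta_i=L\|(I-P_i)U^\top Yx'\|\le2LR\delta$, and (6) applies. Averaging over the seed and $U$ shows that some fixed $U$ works. ∎

### A.2 Lower bound analysis

**Proof of Lemma 5.4.** Put $\alpha=1-1/(Q\ell)$ and $\beta=1-1/\ell$. Define

$$W(\omega)=\frac{(\alpha-\beta)\omega}{1-\beta\omega},\qquad\chi(\omega)=\sqrt{1-W(\omega)}=\sqrt{\frac{1-\alpha\omega}{1-\beta\omega}},$$

using the principal square root. The series $W$ has nonnegative coefficients, with $W(0)=0$ and $W(1)=1-1/Q$. The binomial series for $(1-W)^{\pm1/2}$ therefore give $\pi_i\ge0$ and $r_i\ge0$. Property 1 and $\sum r_i=\sqrt Q$ follow as well.

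Let $\operatorname{av}$ denote the average over the unit circle. Parseval's identity for $(1-\alpha\omega)^{-1/2}$, together with $\binom{2i}i4^{-i}\le i^{-1/2}$, gives

$$\operatorname{av}\frac1{|1-\alpha\omega|}\le1+\sum_{i\ge1}\frac{\alpha^i}i=1+\ln Q+\ln\ell\le\ell .$$

Hence

$$\sum r_i^2=\operatorname{av}\frac{|1-\beta\omega|}{|1-\alpha\omega|}\le1+(\alpha-\beta)\ell\le2 .$$

For the tails, we use the identities

$$\sum_{i\ge0}\tau_i\omega^i=\frac{\chi(\omega)-\chi(1)}{1-\omega},\qquad\chi(\omega)^2-\chi(1)^2=\Big(1-\frac1Q\Big)\frac{1-\omega}{1-\beta\omega}.$$

Since $\operatorname{Re}\chi\ge0$, we have $|\chi(\omega)+\chi(1)|\ge|\chi(\omega)|$. Thus, on the unit circle,

$$\Big|\sum_i\tau_i\omega^i\Big|^2\le\frac1{|1-\beta\omega|^2\,|\chi(\omega)|^2}=\frac1{|1-\beta\omega|\,|1-\alpha\omega|}\le\frac{\ell}{|1-\alpha\omega|}.$$

Averaging proves property 3. ∎

**Proof of Lemma 5.5.** The matrix $B$ is upper triangular Toeplitz. So is $B^{-1}$, whose entries are the $r_i$. Hence $B^{-1}$ is nonnegative, its row and column sums are at most $\sqrt Q$, and its columns have Euclidean norm at most $\sqrt2$. The same holds for the inverse of the leading $s\times s$ block $B_s$.

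Put $\gamma=\zeta/\sqrt n$ and $\psi_j=\varphi'(\gamma-(Bx)_j)\in[0,1]$. Then

$$\partial_\zeta\Phi_0=\sqrt n\Big(\gamma-3+\frac1n\sum_j\psi_j\Big),\qquad\nabla_x\Phi_0=\nu x-B^\top\psi .$$

For $j>s$ we have $(Bx)_j=0$, so $\psi_j=\bar\psi:=\varphi'(\gamma)$.

*The hidden part.* For $j\ge s+2$,

$$\partial_{x_j}\Phi_0=-\bar\psi\,\big(Q^{-1/2}+\tau_{j-s-1}\big)+\sum_{i=j-s}^{j-1}\pi_i\psi_{j-i}.$$

The last sum lies in $[0,\tau_{j-s-1}]$. Hence this derivative differs from $-\bar\psi Q^{-1/2}$ by at most $\tau_{j-s-1}$. There are between $n/2$ and $n$ such coordinates, and $\ell\le h/4$. Property 3 therefore gives

$$\frac{\bar\psi h}{\sqrt2}-\frac h4\le\|w\|\le\frac54h .$$

*The case $\gamma\notin[1,4]$.* Here $|\partial_\zeta\Phi_0|\ge\sqrt n\ge h\ge1$. This proves both lower bounds.

*The case $\gamma\in[1,4]$.* Now $\bar\psi=1$, so $\|\nabla\Phi_0\|\ge\|w\|\ge0.45h$. It remains to bound $v$.

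We first locate the minimizer of $\Phi_0(\zeta,\cdot)$ over the first $s$ coordinates. The map

$$\psi'\mapsto\nu B_s^{-\top}B_s^{-1}(\gamma\mathbf 1-\psi')$$

sends $[0,1]^s$ into $[0,4\nu Q]^s=[0,\frac12]^s$. By Brouwer's theorem it has a fixed point $\psi^\circ$. Let $x^\circ=B_s^{-1}(\gamma\mathbf 1-\psi^\circ)$, padded with zeros. If $s=0$, take $x^\circ=0$. In either case $0\le x^\circ_j\le4\sqrt Q$.

On the first $s$ coordinates, we have $\varphi'(\gamma-(Bx^\circ)_j)=\psi^\circ_j$ and $\nu x^\circ=B_s^\top\psi^\circ$. Since $B^\top$ is lower triangular, the derivatives in $x_1,\dots,x_s$ vanish at $(\zeta,x^\circ)$. Strong convexity in these coordinates gives

$$\nu\|x-x^\circ\|\le\|v\| .$$

Finally, let $y=B^{-1}e_{s+1}$. This vector is supported on the first $s+1$ coordinates, with $\|y\|_1\le\sqrt Q$ and $\|y\|\le\sqrt2$. Since $\langle y,B^\top\psi\rangle=\psi_{s+1}=1$,

$$1=\nu\langle y,x^\circ\rangle+\nu\langle y,x-x^\circ\rangle-\langle y,\nabla_x\Phi_0\rangle\le4\nu Q+2\sqrt2\,\|v\|=\tfrac12+2\sqrt2\,\|v\| .$$

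Thus $\|v\|\ge1/(4\sqrt2)>1/6$. ∎

**Proof of Theorem 5.6.** Set

$$Q=\frac K{450},\qquad n=\Big\lfloor\frac{Q\,\Gamma}{(240D)^2}\Big\rfloor .$$

For a large enough $C$, we have $Q\ge2$, $\Gamma\ge128$ and $4\ell\le h\le\sqrt\Gamma/(240D)$.

Property 1 of Lemma 5.4 gives $\|B\|^2\le2$. The linear map $(\zeta,x)\mapsto\zeta\mathbf 1/\sqrt n-Bx$ therefore has squared norm at most $3$. Hence $\Phi_0$ is $4$-smooth. It is also $\nu$-strongly convex and nonnegative, with $\Phi_0(0)=9n/2$. Rescale it to

$$\Phi(z)=\frac{4\lambda^2}L\,\Phi_0\Big(\frac{Lz}{4\lambda}\Big),\qquad\lambda=\frac{5\varepsilon}h .$$

The function $\Phi$ is $L$-smooth and $\mu'$-strongly convex, where $\mu'=L/(32Q)\ge L/K\ge\mu$. Its initial gap is at most

$$18\lambda^2n/L=450\,Q\varepsilon^2/L=K\varepsilon^2/L\le\Delta .$$

The scaling multiplies gradients by $\lambda$. Moreover,

$$\lambda/6\ge2a,\qquad\tfrac54\lambda h\le7\varepsilon,\qquad0.45\,\lambda h\ge2\varepsilon .$$

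Lemma 5.5, applied with $s=t-1$, shows that $\Phi$ resists for $T=\lfloor n/2\rfloor\ge cK\Gamma/D^2$ steps.

Beyond its first coordinate, $\nabla H$ equals $-\lambda B^\top\psi$, whose norm is at most $\lambda\sqrt{2n}$. Both parts of Lemma 5.3 therefore apply. Finally, $\nabla F_U(0)=-3\lambda\sqrt n\,U_1$, so the initial gradient discloses only $U_1$. ∎

### A.3 Convergence analysis

Let $M(r)=(1+Sr^{p-2})/D^2$. This function is nonincreasing, and $\sum_{j=0}^{J-1}M(2^j\varepsilon)\le\Sigma$. For $u\ne0$, every $g\in\mathcal A(u)$ is nonzero and satisfies

$$\|g\|^2\le2\|u\|^2+2S\|u\|^p=2D^2\|u\|^2M(\|u\|).$$

**Proof of Theorem 5.8.** Let $u=\nabla F(\theta)$. By smoothness and the inner product test, the step (5) decreases $F$ by at least

$$\frac{D^2\|u\|^4}{2L\|g\|^2}\ge\frac{\|u\|^2}{4L\,M(\|u\|)}. \tag{7}$$

While $\|u\|>\varepsilon$, this is at least $\varepsilon^2/(4LM(\varepsilon))$. The first claim follows.

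For $\mu>0$, let $r=\sqrt{2\mu(F(\theta)-\inf F)}$. Strong convexity gives $r\le\|u\|$, and initially $r\le2^J\varepsilon$.

Consider the steps that start with $2^j\varepsilon<r\le2^{j+1}\varepsilon$, where $0\le j<J$. Together they decrease $F$ by at most $4^{j+1}\varepsilon^2/(2\mu)$. Each decreases it by at least $4^j\varepsilon^2/(4LM(2^j\varepsilon))$. There are thus at most $8\kappa M(2^j\varepsilon)$ of them.

In the same way, at most $2\kappa M(\varepsilon)$ steps start with $r\le\varepsilon<\|u\|$. The total is at most $10\kappa\Sigma$. ∎

**Proof of Theorem 5.9(a).** Let $A$ be the Hessian, and let $G=\sqrt{2L\Delta}\ge\|\nabla F(0)\|$. For a unit vector $x$, any reply $g$ at the point $Rx$ satisfies

$$\|g/R-Ax\|\le\frac{G+\sqrt S\,(G+LR)^{p/2}}R .$$

This tends to zero as $R\to\infty$. One round therefore computes a product with $A$ to any prescribed accuracy.

We combine these products with Novikoff's perceptron argument [16]. A phase starts at a point $\bar\theta$ with $\|\nabla F(\bar\theta)\|\le2r$. It ends when $\|\nabla F(\theta)\|\le r$. Put $m=r/\sqrt{2M(r)}$. The phase maintains $\theta$ and an auxiliary vector $y$, initially $\bar\theta$ and $0$, such that

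$$e:=A(\theta-\bar\theta)-y\quad\text{satisfies}\quad\|e\|\le m/2 .$$

One step broadcasts $\theta$, receives $g$, and replaces $y$ by $y-\frac m2\hat g$, where $\hat g=g/\|g\|$. At this point $\|e\|\le m$.

To restore the invariant, take a polynomial $\mathcal P$ of degree $O(\sqrt\kappa)$ with $|1-t\mathcal P(t)|\le\frac14$ on $[\mu,L]$, as in Chebyshev iteration. Replacing $\theta$ by $\theta-\mathcal P(A)e$ gives $\|e\|\le m/4$ if the products are exact. This is a fixed linear computation with $O(\sqrt\kappa)$ products, and $\|A\|\le L$. We can thus prescribe their accuracy so that the result has $\|e\|\le m/2$.

To count the steps, put $\tilde u=\nabla F(\bar\theta)+y=\nabla F(\theta)-e$. While $u=\nabla F(\theta)$ has norm above $r$,

$$\langle\hat g,u\rangle\ge\frac{\|u\|}{\sqrt{2M(\|u\|)}}\ge m,\qquad\text{and so}\qquad\langle\hat g,\tilde u\rangle\ge m/2 .$$

Each step therefore decreases $\|\tilde u\|^2$ by at least $m^2/4$. Since $\|\tilde u\|^2\le4r^2$ initially, the phase has at most $32M(r)$ steps. Running the phases $r=2^{J-1}\varepsilon,\dots,2\varepsilon,\varepsilon$ takes $O(\sqrt\kappa\,\Sigma)$ rounds. ∎

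**Proof of Theorem 5.9(b).** Set

$$Q=\frac{\kappa}{450},\qquad q=1-Q^{-1/2},\qquad n=\Big\lfloor\frac{\sqrt Q\,\Gamma}{(40D)^2}\Big\rfloor,\qquad h=\sqrt{n/Q}.$$

We now use the nearest-neighbor chain $(Bx)_j=x_j-qx_{j+1}$, with $x_{n+1}=0$, and take $\Phi_0(x)=\frac12\|\mathbf 1-Bx\|^2$. Its Hessian has spectrum in $[1/Q,4]$, and its initial gap is $n/2$.

Let $x=P_tx$ with $t\le n/2-1$, and put $\psi=\mathbf 1-Bx$. Then $\nabla\Phi_0=-B^\top\psi$, and $\psi_j=1$ for $j>t$. Every derivative beyond coordinate $t+1$ equals $-Q^{-1/2}$. Hence

$$h/\sqrt2\le\|(I-P_{t+1})\nabla\Phi_0\|\le h .$$

The vector $y=B^{-1}e_{t+1}$ is supported on the first $t+1$ coordinates. It satisfies $\|y\|^2\le1/(1-q^2)\le\sqrt Q$ and $\langle y,\nabla\Phi_0\rangle=-1$. Thus $\|P_{t+1}\nabla\Phi_0\|\ge Q^{-1/4}$.

Rescale as in the proof of Theorem 5.6, with $\lambda=5\varepsilon/h$. The result is $L$-smooth and strongly convex with parameter $L/(4Q)\ge\mu$. Its initial gap is $50Q\varepsilon^2/L\le\varepsilon^2/\mu\le\Delta$. The choice of $n$ gives $\lambda Q^{-1/4}\ge2a$, so the rescaled function resists for $\lfloor n/2\rfloor-1=\Omega(\sqrt\kappa\,\Gamma/D^2)$ steps. Since $F_U$ is quadratic, Lemma 5.3(a) completes the proof. ∎
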